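# On the Completeness of Boosting for Learning with Dissimilarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theories of learning with a dissimilarity function give a sufficient condition: some vote of base classifiers, each depending on one or two prototypes, has a large margin. We ask whether a condition of this kind is also necessary. We consider symmetric dissimilarities and noise-free labels, and we require a learner to succeed under every distribution while tolerating small errors in the dissimilarities. For dissimilarities with uniformly bounded pseudo-Euclidean representations, of any dimension and signature, we prove that learning is possible if and only if votes of decision trees with three splits have a uniform margin that survives small errors. Three is optimal, since base classifiers on two prototypes can fail. For bounded squared Euclidean distances one split is enough. For general metrics no fixed number of prototypes is enough, even if all nonzero distances are 1 or 2. The margins for one and three splits come from compactness and are not explicit. With more splits, and at fixed precision, boosting needs only polynomially more examples than the best algorithm in the pseudo-Euclidean case.

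## 1. Introduction

Images, strings and other structured objects are often easier to compare than to describe. A learner may then receive nothing but a table of pairwise dissimilarities. Such a table is frequently not Euclidean. A classical response is to represent it in a pseudo-Euclidean space, where the inner product has both positive and negative directions (Goldfarb, 1985; Pekalska et al., 2002).

Balcan and Blum (2006) gave a theory that does not need positive definiteness. They call a similarity function good if a weighted average of similarities to prototypes separates the classes with a margin. Wang, Yang and Feng (2007) treated unbounded dissimilarities by voting over decision stumps on pairs of prototypes. They derived the algorithm DBoost, and expected that replacing its stumps by trees would help. Later work compared these conditions with kernel margins (Srebro, 2007), relaxed them (Balcan et al., 2008; Kar & Jain, 2011), and adapted the algorithm to passively observed comparisons (Perrot & von Luxburg, 2019).

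These conditions are sufficient for learning. They leave open whether some other algorithm could exploit a dissimilarity that fails them. The general converse we know of boosts the other algorithm itself (David et al., 2016; Alon et al., 2021). Each base classifier then uses as many prototypes as that algorithm uses examples. Under one fixed distribution, parity functions show that no constant number can suffice (Minsky & Papert, 1969). More recently, Ashlagi et al. (2026) showed that margin-based learnability of abstract function classes need not come from a linear embedding. Their learner sees the objects themselves.

In this paper we determine how many prototypes a base classifier needs when learning must be distribution-free. Dissimilarities are symmetric, labels are noise-free, and the competing algorithm must tolerate small additive errors in the dissimilarities. It is otherwise arbitrary.

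| Dissimilarity | Prototypes needed per base classifier |
|---|---|
| bounded squared Euclidean | one (Proposition 5) |
| bounded pseudo-Euclidean | exactly three (Theorems 4 and 8) |
| general metric | no fixed number (Theorem 9) |

The number three does not depend on the dimension, the precision, or the sample size of the competing algorithm. The reason is a trace identity. Two prototypes recover the dissimilarity of an object to its near copies, and a third detects a configuration from which no algorithm can learn. The identity can fail outside Hilbert space, a phenomenon known from the approximation problem for Banach spaces (Grothendieck, 1955; Enflo, 1973). Our general counterexample develops that failure to every order.

Section 2 presents the theory. Section 3 analyzes the resulting boosting algorithm, and Section 4 concludes.

## 2. Theory

### 2.1. Notations

A *problem* consists of a set $X$, labels $y:X\to\{-1,1\}$, and a symmetric nonnegative function $d$ with $d(x,x)=0$. A *family* is any collection of problems. To avoid questions of measurability, distributions on $X$ have finite support, of unrestricted size. We write $I$ for the indicator function.

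A *$k$-rule* is a function $g(d(x,a_1),\dots,d(x,a_k))$, where $g$ is any map into $[-1,1]$. The points $a_i$ are its *prototypes*. A *vote* is a convex combination of rules. A *tree* is a decision tree with leaves labeled $\pm1$ and splits of the form $d(x,a)>v$. It is *$\eta$-correct* at $x$ if it outputs $y(x)$ even when the value read at each split is changed by at most $\eta$.

A family is *bounded pseudo-Euclidean* if there is a constant $R$ such that each of its problems has a representation

$$d(x,x')=\langle w(x),Jw(x')\rangle,\qquad \|w(x)\|^2\le R,\quad \|J\|\le1, \tag{1}$$

where $J$ is a self-adjoint operator on a real Hilbert space. This covers differences of uniformly bounded positive semidefinite kernels. It also covers $\|u(x)-u(x')\|^2-\|v(x)-v(x')\|^2$ for uniformly bounded maps $u,v$. We rescale so that $R=1$, and hence $0\le d\le1$.

### 2.2. A Necessary and Sufficient Condition for Learning with Dissimilarity Functions

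We begin with a notion of learning that refers to no particular method.

**Definition 1** *A family is $(m,\eta)$-learnable if some algorithm has the following property for every problem in the family and every distribution on it. Draw $m$ training points and a test point independently. Give the algorithm the training labels and all dissimilarities among the $m+1$ points, each changed by at most $\eta$ by an adversary who knows the points. Then the algorithm mislabels the test point with probability at most $1/4$. The family is learnable if this holds for some $m\ge1$ and $\eta>0$.*

The algorithm may be randomized, computationally unbounded, and designed for the family. The next definition is modeled on the goodness conditions of Wang et al. (2007).

**Definition 2** *A family is $(k,\gamma,\eta)$-good if the following holds for each of its problems and each nonempty finite $S\subseteq X$. There is a random tree, with at most $k$ splits and with prototypes in $S$, that is $\eta$-correct at each $x\in S$ with probability at least $1/2+\gamma$.*

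The average of this random tree has margin at least $2\gamma$ on $S$. For $\eta=0$ the definition is unaffected by order-preserving transformations of $d$. By the minimax theorem, to verify it we need only find, for every distribution $P$, one such tree with prototypes in the support of $P$ that is $\eta$-correct on mass at least $1/2+\gamma$.

We use learnability only through the following elementary consequence.

**Lemma 3** *Every problem in an $(m,\eta)$-learnable family has two properties.*

*(a) If a distribution $Q$ gives each label probability $1/2$, then some $a$ in its support satisfies $Q(|d(x,a)-t|>\eta)\ge 1/(4m)$ for all real $t$.*

*(b) There is no list of $2m+1$ positive and $2m+1$ negative points, repetitions allowed, in which all dissimilarities between different positions lie within $\eta$ of one number.*

Proof: Suppose every $a$ has a value $t_a$ violating (a), and let $a_1,\dots,a_m$ be the training points. With probability greater than $3/4$, the adversary may report $t_{a_1},\dots,t_{a_m}$ as the dissimilarities of the test point. A prediction from these values is independent of the test label, so it errs with probability $1/2$. The algorithm therefore errs with probability greater than $1/4$, a contradiction.

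For (b), a uniformly random position in such a list would give a distribution violating (a). □

We can now state the main result.

**Theorem 4** *A bounded pseudo-Euclidean family is learnable if and only if it is $(3,\gamma,\eta)$-good for some $\gamma,\eta>0$.*

Proof: Sufficiency is Theorem 10(b) below. For necessity we assume only property (b) of Lemma 3, with parameters $m$ and $\eta_0>0$.

We claim that there is an integer $n$ such that every distribution, on every problem of the family, satisfies

$$\big|E\big[y\,d(x,a)^i\,d(x,b)^j\,d(x,c)^l\big]\big|\ge 1/n \tag{2}$$

for some $a,b,c$ in its support and some nonnegative integers with $i+j+l\le n$. Suppose instead that each $n$ has a counterexample $P_n$.

*Step 1: a limiting problem.* This step is a form of the representation of Dovbysh and Sudakov (1982). Compress (1) to the span of the vectors in the support of $P_n$. Identify that span with a subspace of $\ell_2$ so that $E[ww^\top]$ is diagonal with nonincreasing entries. Its trace is at most 1, so all entries after the $N$th are at most $1/N$. If $\Pi_N$ projects onto the first $N$ coordinates, then for independent $w,w'$,

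$$\big\|\langle w,J_nw'\rangle-\langle\Pi_Nw,J_n\Pi_Nw'\rangle\big\|_{L^2}\le 2/\sqrt N. \tag{3}$$

Pass to a subsequence along which the entries of $J_n$ converge and the laws of $(w,y)$ converge weakly on the compact space $[-1,1]^{\mathbb N}\times\{-1,1\}$. The limits are a self-adjoint $J$ with $\|J\|\le1$, and a random pair $(w,y)$ with $\|w\|\le1$. Put $D(w,w')=\langle w,Jw'\rangle$.

The truncated forms converge in law for each $N$, and the truncations of $D$ converge pointwise to $D$. By (3), the following convergence therefore holds for any fixed number of independent draws. Their labels and the dissimilarities between different draws converge jointly in law to the labels and values of $D$ in the limit.

Let $\Sigma$ be the support of $w$ in the norm topology. The square of the left side of (2), averaged over independent $a,b,c$, is the expectation of a bounded continuous function of these data for five draws. It tends to zero. By continuity in $a,b,c$,

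$$E\big[y\,D(w,a)^iD(w,b)^jD(w,c)^l\big]=0\qquad\text{for all }a,b,c\in\Sigma\text{ and }i,j,l\ge0. \tag{4}$$

*Step 2: two prototypes recover the diagonal.* Fix $c\in\Sigma$, $i\ge1$ and $l\ge0$. Let $H$ be the closed span of $\{a^{\otimes i}:a\in\Sigma\}$, and let $A$ be the compression of $J^{\otimes i}$ to $H$. The operator

$$M=E\big[y\,D(w,c)^l\;w^{\otimes i}(w^{\otimes i})^\top\big]$$

on $H$ has trace norm at most 1. Equation (4) with $j=i$ gives $\langle Aa^{\otimes i},MAb^{\otimes i}\rangle=0$ for all $a,b\in\Sigma$. Thus $\Pi M\Pi=0$, where $\Pi$ projects onto the closure of the range of $A$. Since $A$ is self-adjoint, $A=\Pi A\Pi$. Consequently

$$E\big[y\,D(w,w)^iD(w,c)^l\big]=\operatorname{tr}(AM)=\operatorname{tr}(A\,\Pi M\Pi)=0.$$

The case $i=0$ is contained in (4). Polynomial approximation now gives

$$E\big[y\,G(D(w,w),D(w,c))\big]=0\qquad\text{for all continuous }G\text{ and all }c\in\Sigma. \tag{5}$$

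*Step 3: the contradiction.* By (4), both labels have probability $1/2$. Choose $c$ in the support of $w$ given $y=1$, and put $t=D(c,c)$. Apply (5) with

$$G(u,v)=\max(0,\ \eta_0-|u-t|-|v-t|).$$

The positive class contributes a nonzero amount, so the negative class does too. Hence some $c'$ in the support of $w$ given $y=-1$ has $|D(c',c')-t|<\eta_0$ and $|D(c',c)-t|<\eta_0$.

Take $4m+2$ independent draws. With positive probability, the first half are positive and close to $c$, while the second half are negative and close to $c'$. All their values of $D$ then differ from $t$ by less than $\eta_0$. This condition on labels and values is open, so by Step 1 it has positive probability under some $P_n$. This contradicts (b) and proves the claim.

*Step 4: from monomials to trees.* Fix a distribution and a monomial satisfying (2), and let $s$ be the sign of its correlation with $y$. If a threshold $v$ has distribution function $v^i$ on $[0,1]$, then $E\,I(d>v)=d^i$. The monomial is therefore the mean of a random conjunction $C$ of at most three splits.

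Choose the tree $s(2C-1)$ or the constant $s$, with equal probability. On a random point the result is correct with probability at least $1/2+1/(2n)$. The probability that some threshold lies within $\eta$ of the value it tests is at most $2n\eta$. For $\eta=1/(8n^2)$, some tree is thus $\eta$-correct on mass at least $1/2+1/(4n)$. □

In Euclidean geometry, positive definiteness can replace the trace identity.

**Proposition 5** *Suppose every problem in a learnable family has $d(x,x')=\|w(x)-w(x')\|^2$, with $\|w(x)\|\le1/2$ in a Hilbert space. Then the family is $(1,\gamma,\eta)$-good for some $\gamma,\eta>0$.*

Proof: By Step 4 it suffices to prove (2) with $j=l=0$. If this fails, run Step 1 with $J$ the identity, keeping $\rho=\|w(x)\|^2$ as an additional variable. The limiting dissimilarity is $D=\rho+\rho'-2\langle w,w'\rangle$, and $E[yy'D^i]=0$ for all $i$. For every $t>0$,

$$0=E[yy'e^{-tD}]=\sum_{i\ge0}\frac{(2t)^i}{i!}\big\|E[y\,e^{-t\rho}w^{\otimes i}]\big\|^2 .$$

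Every term vanishes. Expanding in $t$ shows that the labels are equally likely and give $(\rho,w)$ the same mixed moments, hence the same law. The last paragraph of Step 3 applies with $c=c'$ any point in the support of that law. □

These proofs do not estimate the margin. With more splits we can make it polynomial in the sample size of the best algorithm. The argument adapts the tree-building proof of the stable regularity lemma (Malliaris & Shelah, 2014).

**Theorem 6** *An $(m,\eta)$-learnable bounded pseudo-Euclidean family with $R=1$ is $(k,\gamma,0)$-good, where $k=\lfloor\eta^{-2}\rfloor$ and $\gamma=\frac14(16m)^{-k}$.*

Proof: Fix $P$. Call a subset $A$ of its support *mixed* if each label has conditional probability at least $1/4$ in $A$. Balancing the labels in a mixed set gives a distribution $Q\le2P(\cdot\mid A)$.

Take $a$ from Lemma 3(a). Let $v$ be the least number with $Q(d(x,a)\le v)\ge1/(8m)$, and put $t=v+\eta$. The lemma gives $Q(d(x,a)>t+\eta)\ge1/(8m)$. Hence both sets

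$$A^-=A\cap\{d(x,a)\le t-\eta\},\qquad A^+=A\cap\{d(x,a)>t+\eta\}$$

have mass at least $P(A)/(16m)$.

Split recursively, starting from the whole support. Suppose all sets at depths $0,\dots,k$ are mixed. Follow independent uniform signs $\sigma_1,\dots,\sigma_{k+1}$ to a leaf, and choose $x$ in it. Along the path,

$$\sigma_i\big(\langle w(x),Jw(a_i)\rangle-t_i\big)\ge\eta,$$

where $a_i$ and $t_i$ depend only on earlier signs. Summing and taking expectations gives

$$(k+1)\eta\le E\Big\|\sum_i\sigma_iJw(a_i)\Big\|\le\sqrt{k+1},$$

contrary to the choice of $k$.

Some set $A$ defined by at most $k$ splits is therefore not mixed, and $|E[yI_A]|\ge\frac12(16m)^{-k}$. One of the trees $\pm(2I_A-1)$, $\pm1$ has at least this correlation with $y$. □

### 2.3. Discussion of the Condition

We next show that three cannot be reduced to two, and that the assumption (1) cannot be dropped. Both statements remain true when a small fraction of the examples may violate the margin.

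**Definition 7** *A family defeats $k$-rules if there is $\varepsilon>0$ with the following property. For every $\gamma>0$, some problem in the family has a distribution $P$ under which every vote $f$ of $k$-rules, with prototypes in the support of $P$, satisfies*

$$E[yf(x)]\le\gamma\qquad\text{and}\qquad P(yf(x)\le\gamma)\ge\varepsilon .$$

The $(\varepsilon',\gamma,B)$-goodness of Wang et al. (2007) provides a vote of 2-rules with margin $2\gamma$ outside mass $\varepsilon'$. If a family defeats 2-rules, this cannot hold for all its distributions with any fixed $\varepsilon'<\varepsilon$ and $\gamma>0$, whatever $B$ is.

**Theorem 8** *There is a single bounded pseudo-Euclidean problem, in which $d$ is a metric, that is learnable and defeats 2-rules.*

Proof: We construct finitely many labeled *types*, with a color for each pair of types, and then replace each type by many points.

*A configuration of 28 vectors.* Take a symmetric bilinear form $[\cdot,\cdot]$ with orthogonal basis $e_1,\dots,e_4,e'_1,\dots,e'_4$, where $[e_i,e_i]=1$ and $[e'_i,e'_i]=-1$. Add four *long* vectors

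$$e_1+e_2+e'_1+e'_2,\quad e_1-e_2+e'_3+e'_4,\quad e_3+e_4+e'_1-e'_2,\quad e_3-e_4+e'_3-e'_4.$$

Add the sixteen *short* vectors obtained by keeping one unprimed and one primed term of a long vector.

Long and short vectors satisfy $[z,z]=0$. The long vectors are mutually orthogonal, and each is orthogonal to its own short vectors. Any other two distinct vectors share at most one coordinate. Thus all products lie in $\{0,\pm1\}$.

Give weight $\omega=1$ to basis vectors, $1/2$ to long vectors, and $-1/2$ to short vectors. In $\sum_z\omega(z)zz^\top$ the off-diagonal terms cancel, and each diagonal entry is $1+1-2=0$. Hence

$$\sum_z\omega(z)[z,z'][z,z'']=0\qquad\text{for all }z',z''. \tag{6}$$

*Overlapping copies.* Let $V=\mathbb Z_{3^{21}}\times\{1,\dots,8\}$. For each $g\in\mathbb Z_{3^{21}}$, place a copy of the basis vectors at $(g,1),\dots,(g,8)$, and a copy of the other twenty vectors at $(g+3^j,1)$, $1\le j\le20$. The nonzero differences of $\{0,3,\dots,3^{20}\}$ are distinct modulo $3^{21}$, so two copies share at most one vertex.

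Write $A_g(v,v')$ and $\omega_g(v)$ for the products and weights in copy $g$, extended by zero outside it. For each pair $v,v'$, at most one $g$ has $A_g(v,v')\ne0$. For $v=v'$ there is exactly one, denoted $g(v)$.

*Types and colors.* A type is a vertex $v$ together with two signs $t_g,\sigma_g$ for each copy $g$ containing $v$. Its label is $t_{g(v)}$. The color of two types is

$$\big(g,\ A_g(v,v')\,\sigma_g\sigma'_g\max(t_g,t'_g)\big)$$

if some $A_g(v,v')$ is nonzero. Otherwise it is blank.

Suppose two types have the same color with themselves and with each other. Then their vertices are nonorthogonal basis vectors of one copy, so the vertices coincide. Their colors with themselves then give $t_{g(v)}=t'_{g(v)}$. Such types therefore have the same label.

*The problem is learnable.* Let $X$ contain infinitely many points of each type. Encode the colors by distinct numbers in $[1,2]$, and let the distance between distinct points be the code of their color. This is a metric. It is a finite matrix indexed by types, plus a bounded diagonal correction, so it has the form (1).

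For small $\eta$, all distances in a list violating Lemma 3(b) are equal and nonzero. If $2m+1$ exceeds the number of types, the list contains two positive points of one type and two negative points of another. We have just excluded this. Property (b) therefore holds, and the proof of Theorem 4 shows that the problem is good, and hence learnable.

*The problem defeats 2-rules.* Draw $v$, the label $y$, and all $\sigma_g$ uniformly and independently. Given these, draw the $t_g$ independently with means $\omega_g(v)y$. In particular $t_{g(v)}=y$. Let $p>0$ be the least probability of a type.

Any function of the color with a fixed type at $v'$ has the form

$$\alpha(v)+\sum_g\beta_g\,A_g(v,v')\,\sigma_g\max(t_g,t'_g).$$

Multiply two such functions, for fixed types at $v'$ and $v''$, and take the correlation with $y$. The term depending only on $v$ contributes zero. So does every term with an unpaired $\sigma_g$. Each remaining term has the form

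$$A_g(v,v')A_g(v,v'')(\kappa_0+\kappa_1t_g),$$

with $\kappa_0,\kappa_1$ independent of $v$. Its correlation is a multiple of $\sum_v\omega_g(v)A_g(v,v')A_g(v,v'')$, which vanishes by (6). Thus every function of the colors with two fixed types is uncorrelated with $y$.

Spread the mass of each type uniformly over $N$ points. Given a vote $f$, let $\bar f$ be the function of types obtained by reading color codes in place of distances. A rule changes only at its prototypes, so $E|f-\bar f|\le4/N$. Since $E[y\bar f]=0$, some type has $y\bar f\le0$. Therefore

$$E[yf]\le4/N,\qquad P(yf\le\gamma)\ge p-4/(N\gamma).$$

Take $\varepsilon=p/2$ and $N$ large. □

For general metrics, consider the family $\mathcal F_r$ of all finite problems with the following structure. All distances between distinct points are 1 or 2. The positive points split into at most $r$ groups with internal distances 1, and the negative points split into at most $r$ groups with internal distances 2.

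**Theorem 9** *Every $\mathcal F_r$ is $(4r^2,1/3)$-learnable. For every $k$, some $\mathcal F_r$ defeats $k$-rules.*

Proof: Rounding recovers the exact distances. Consider the labelings of the sampled points that have the stated structure. A set shattered by them can be entirely positive and can be entirely negative. Groups of the two kinds share at most one point, so the set has at most $r^2$ points.

For a class of VC dimension $v$ on a finite set, there is a rule that predicts each label from all the others and makes at most $v$ errors on every labeling in the class (Haussler et al., 1994). Applying it to the $m+1$ points in random order gives error at most $r^2/(m+1)$. This proves the first assertion.

The construction for the second assertion depends on a large integer $T$. A *constant* may depend on $k$ but not on $T$. We work in finite-dimensional spaces with a symmetric bilinear form $[\cdot,\cdot]$.

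A *piece of value $c$* is the law of a random vector with two properties:

- The vector is an affine function of $8k$-wise independent uniform signs.
- We have $[z,z']=c$ for all support points $z,z'$, including $z=z'$.

Adding independent pieces in orthogonal subspaces gives a piece, and their values add. At every stage there will be a constant number of pieces, and all products between their support points will be bounded by a constant.

A *test* is a function $z\mapsto\prod_{l=1}^i[z,a_l]$, where $0\le i\le k$ and the $a_l$ are support points. For linear combinations of pieces, write $\lambda\approx\lambda'$ if their integrals of tests differ by $o(1)$, uniformly, as $T\to\infty$. These integrals are determined by the moments $\int z^i\,d\lambda$, with products taken in the symmetric algebra.

*Step 1: imitating two moments with pieces of value zero.* The telescoping and random signs in this step follow the idea of Davie's (1973) version of Enflo's counterexample.

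Given $u$ with $[u,u]=1$, put $L_0=\mathbb Ru$. Attach mutually orthogonal spaces $L_t=\mathbb R^{2^t}$, $1\le t\le T$, with $(-1)^t$ times the standard inner product. Let $U_1,U_2:L_t\to L_{t+1}$ copy a vector into the first or second half of the coordinates.

Put $g_0=u$. For $t\ge1$, let $g_t\in L_t$ be $2^{-t/2}$ times a vector of $8k$-wise independent uniform signs, independently for different $t$. We can arrange that $g_t$ takes at most $2^{8kt}$ values, by using one bit of each value of a random polynomial of degree less than $8k$ over $\mathbb F_{2^t}$.

For $b\in\{0,1\}$, $j\in\{1,2\}$ and $\sigma=\pm1$, take the law of

$$\sum_{0\le t<T,\ \ t\equiv b\ (\mathrm{mod}\ 2)}(g_t+\sigma U_jg_t).$$

These are eight pieces of value zero, because the contributions of consecutive levels cancel.

To bound products between different pieces, multiply the coordinates of each $g_t$, $t\ge1$, by fixed signs, chosen at random separately for each piece. At level $s\ge2$, a support point has Euclidean norm at most 1 and entries of size at most $2^{-(s-1)/2}$. By Hoeffding's inequality, given components from two different pieces have product larger than $2^{-s/4}$ in absolute value with probability at most $2\exp(-2^{s/2-2})$. There are at most $28\cdot2^{16ks}$ such pairs. By a union bound, some choice of signs works at all levels beyond a constant $s_0$. Each earlier level contributes at most 1, so all products are bounded by a constant.

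Let $\lambda_u$ be the average of the pieces with $b=0$, minus the average of those with $b=1$. Put $C_t=E[g_t^2]$, which is $2^{-t}$ times the identity matrix on $L_t$. The first moment of $\lambda_u$ is $u$. Its second moment is

$$\sum_{t<T}(-1)^t(C_t+C_{t+1})=u^2\pm C_T. \tag{7}$$

Against vectors whose components in $L_T$ have bounded norm, $C_T$ contributes $O(2^{-T})$.

*Step 2: imitating all moments.* In a Euclidean space of dimension at least $i$, let $M_i$ be the span of the degree-$i$ monomials $u_1^{a_1}\cdots u_s^{a_s}$ with orthonormal $u_l$ and exponents $a_l\in\{1,2\}$. We show by induction that every $x^i$ lies in $M_i$. The argument is the classical one for orthogonally additive functions (see Gudder & Strawther, 1975).

The cases $i=1,2$ are immediate. Let $i\ge3$, let $x\perp z$, and let $a+b=i$ with $a,b\ge1$. Apply induction in orthogonal subspaces of dimensions $a$ and $b$ containing $x$ and $z$. This gives $x^az^b\in M_i$, so $(x+z)^i\equiv x^i+z^i$ modulo $M_i$. For orthonormal $x,z$, the vectors $x+z$ and $x-z$ are also orthogonal. Hence

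$$2^ix^i\equiv(x+z)^i+(x-z)^i\equiv2x^i+(1+(-1)^i)z^i .$$

Interchanging $x$ and $z$ gives a second equation. Since $2^i-2>2$, the two equations force $x^i\equiv0$.

Fix a unit vector $e\in\mathbb R^k$ and expand $e,e^2,\dots,e^k$ in such monomials. For each unit vector $u$ that occurs, attach separate spaces $L_1,\dots,L_T$ as in Step 1. Vectors built for different $u$ interact only at level zero.

For $a\in\{1,2\}$, Vandermonde interpolation gives a combination $\lambda_{u,a}$ of the dilations of $\lambda_u$ by $0,1,\dots,k$ that keeps the moment of order $a$ and cancels all other moments of orders $0,\dots,k$. For orthonormal $u_l$, the convolution $\lambda_{u_1,a_1}*\cdots*\lambda_{u_s,a_s}$ is a combination of pieces of value zero. Up to order $k$, its only nonzero moment has order $\sum a_l$. By (7), that moment is a positive constant times $u_1^{a_1}\cdots u_s^{a_s}$, plus terms containing a factor $C_T$.

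Combining these convolutions with the point mass $\delta_0$, we express $\delta_e$, up to $\approx$, through pieces of value zero. Repeat the construction in an orthogonal copy with the form negated. We obtain vectors $e_1,e_{-1}$ with $[e_y,e_y]=y$, and pieces $\nu_1,\dots,\nu_q$ of value zero, such that

$$\delta_{e_y}\approx\sum_{i=1}^qc_i^y\nu_i,\qquad\sum_ic_i^y=1\qquad(y=\pm1). \tag{8}$$

The coefficients are constants. Put $C=\max_y\sum_i|c_i^y|$.

*Step 3: making the coefficients positive.* Take the orthogonal sum of $n=\lceil2k^2C\rceil$ copies of this space. For $j\in\{1,\dots,q\}^n$, let $\nu_j$ use $\nu_{j_h}$ independently in each copy $h$. Let $\nu_{y,h,j}$ use $e_y$ in copy $h$ instead. The latter piece has value $y$.

Let $\mathcal P$ be the span of the functions of $j$ that depend on at most $k$ coordinates. Define

$$L_{y,h}p(j)=\sum_ic_i^y\,p(j^{h\leftarrow i}),$$

where $j^{h\leftarrow i}$ has its $h$th coordinate replaced by $i$. We claim that some probability distribution $\pi$ on triples $(y,h,j)$ satisfies

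$$E_\pi[y\,L_{y,h}p(j)]=0\qquad\text{for every }p\in\mathcal P. \tag{9}$$

Otherwise, convex separation gives $p\in\mathcal P$ with $yL_{y,h}p(j)>0$ for all triples. Normalize so that $\max|p|=|p(j^*)|=1$, and take $y=-p(j^*)$. Because $\sum_ic_i^y=1$, each $h$ has an $i_h$ with

$$\big|p\big((j^*)^{h\leftarrow i_h}\big)-p(j^*)\big|>1/C .$$

These differences all have the same sign, since $p(j^*)$ is an extreme value.

We now use the sensitivity argument of Nisan and Szegedy (1994). Replace each coordinate of $j^*$ by $i_h$ independently with probability $t$, and let $\varphi(t)$ be the resulting mean of $p$. This is a polynomial of degree at most $k$, bounded by 1 on $[0,1]$. Markov's polynomial inequality gives $|\varphi'(0)|\le2k^2$. But $|\varphi'(0)|>n/C\ge2k^2$. This proves the claim, and $\pi$ does not depend on $T$.

A test expands into at most $n^k$ products of tests in individual copies, each product involving at most $k$ copies. Its integral $p(j)$ under $\nu_j$ therefore belongs to $\mathcal P$. By (8), its integral under $\nu_{y,h,j}$ is $L_{y,h}p(j)+o(1)$. Thus (9) gives

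$$E_\pi[y\,\nu_{y,h,j}]\approx0. \tag{10}$$

*Step 4: making other products small.* Let the constant $\Lambda$ bound all products in absolute value. Choose a constant prime $\ell$ larger than $2k\Lambda$ and than the number of triples. Assign each triple in the support of $\pi$ a different element of $\mathbb F_\ell$.

Draw a triple from $\pi$ and a vector $z$ from its piece. Also draw a polynomial $g$ of degree at most $k$ over $\mathbb F_\ell$. Its coefficient of degree $k$ is the assigned element, and its other coefficients are independent and uniform. Call $\zeta=(g,z)$ a *type*, give it the label $y$, and define

$$W(\zeta,\zeta')=\frac{|\{t:g(t)=g'(t)\}|}{\ell}\,[z,z'] .$$

Types with the same $g$ form a *group*. There is a constant number $r$ of groups, and each has probability at least a constant $p_0>0$. Within a group, $W$ equals the label. Between groups, $|W|\le k\Lambda/\ell\le1/2$.

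The values of $g$ at any $k$ distinct points are uniform, and independent of the triple and of $z$. Hence (10) implies

$$E\Big[y\prod_{l=1}^iW(\zeta,\zeta_l)\Big]=o(1),\qquad\text{uniformly for }0\le i\le k\text{ and all types }\zeta_l. \tag{11}$$

*Step 5: obtaining a metric.* Spread the mass of each type uniformly over $N$ points. For each unordered pair of distinct points, choose an independent sign $s$ with mean $W$, and put $d=(3-s)/2$. The resulting problem belongs to $\mathcal F_r$.

Compare it with an *ideal experiment*. There we draw $\zeta$, and then draw a fresh independent sign with mean $W(\zeta,a)$ for each prototype $a$. Fix $T$ and let $N$ grow. There are only polynomially many sets of at most $4k$ prototypes. By Hoeffding's inequality and a union bound, we can choose $d$ so that, within each type and for each such set, the law of the distances is arbitrarily close to its ideal law.

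If $f$ is a vote of $k$-rules, then $f$, $f^2$ and $f^4$ are votes of $4k$-rules. So $E[yf]$, $Ef^2$ and $Ef^4$ are uniformly close to their ideal values. In the ideal experiment, a $k$-rule is a multilinear polynomial in at most $k$ signs, with coefficients of size at most 1. By (11), its correlation with $y$ is $o(1)$.

*Step 6: a constant fraction of margin errors.* We use the following form of hypercontractivity (O'Donnell, 2014, Chapter 10). A polynomial $p$ of degree at most $k$ in independent signs, whose means lie in $[-1/2,1/2]$, satisfies $Ep^4\le36^k(Ep^2)^2$. We also use Hölder's inequality in the form

$$(Ep^2)^3\le(E|p|)^2\,Ep^4. \tag{12}$$

Work in the ideal experiment within one group, and put $F(\zeta)=E[f^2\mid\zeta]$. Given $\zeta$, each sign is constant or has mean in $[-1/2,1/2]$. Thus $E[f^4\mid\zeta]\le36^kF(\zeta)^2$.

The nonnegative function $F$ is a polynomial of degree at most $2k$ in the signs defining the piece. These signs are $8k$-wise independent, so hypercontractivity also applies to $F$. With (12), it gives $EF^2\le36^{2k}(EF)^2$. Averaging over groups yields

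$$Ef^4\le K(Ef^2)^2,\qquad K=36^{3k}/p_0 .$$

Return to the actual problem and put $Z=yf(x)$. For any $\theta>0$, choosing first $T$ and then $N$ large gives, for all votes simultaneously,

$$EZ\le\theta,\qquad EZ^4\le K(EZ^2)^2+\theta .$$

Given $\gamma$, take $\theta\le\min\{\gamma/(4\sqrt K),\ K\gamma^4/4\}$, and write $\tau^2=EZ^2$. If $\tau^2\le\gamma^2/2$, then $P(Z\le\gamma)\ge1/2$.

Otherwise $EZ^4\le2K\tau^4$, and (12) gives $E|Z|\ge\tau/\sqrt{2K}$. The negative part of $Z$ then has mean at least $\tau/(4\sqrt{2K})$. By Cauchy–Schwarz, $P(Z<0)\ge1/(32K)$. Definition 7 holds with $\varepsilon=1/(32K)$. □

A tree with $s$ of the pair splits used by DBoost is a $2s$-rule. Theorem 9 therefore also applies to such trees, for every fixed $s$.

## 3. The Boosting Algorithm

Goodness leads to a single algorithm that never needs the representation (1). It is AdaBoost (Freund & Schapire, 1997) with a fixed step size.

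Given $n$ examples and parameters $k,\gamma$, start with uniform weights. Repeat the following for $T=\lfloor\ln n/(2\gamma^2)\rfloor+1$ rounds.

1. Find a tree of least weighted error among those with at most $k$ splits of the form $d(x,a)>d(b,a)$, where $a,b$ are training points.
2. Multiply the weights of correctly classified examples by $e^{-2\gamma}$ and the other weights by $e^{2\gamma}$, and normalize.

Output the majority of the $T$ trees. The procedure uses only comparisons. For fixed $k$, exhaustive search makes it polynomial in $n$ and $1/\gamma$. Its analysis is a standard combination of boosting and sample compression.

**Theorem 10** *(a) On a $(k,\gamma,0)$-good family with $k\ge1$, the algorithm has error*

$$O\!\left(\frac{k\gamma^{-2}\log^2n+\log(1/\delta)}{n}\right)$$

*with probability at least $1-\delta$, under every distribution and for all $n\ge2$.*

*(b) A $(k,\gamma,\eta)$-good family with $d\le1$ and $\gamma,\eta>0$ is learnable.*

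Proof: (a) On the training set, a nontrivial threshold can be lowered to the nearest value $d(b,a)$ without changing the split. By goodness, every round therefore finds a tree with weighted accuracy at least $1/2+\gamma$. By Hoeffding's lemma, the unnormalized total weight is multiplied by at most $e^{-2\gamma^2}$ in each round. It ends below $1/n$, so a strict majority of the trees is correct on every example.

Suppose a subset of $X$ is determined by a list of $s<n$ training points and $b$ bits. With probability at least $1-\delta$, every such subset that contains the training set misses mass at most

$$\frac{s\ln n+b+\ln(1/\delta)}{n-s}$$

(Littlestone & Warmuth, 1986). Apply this to the set on which the majority is correct, with $s=2kT$ and $b=O(kT)$. If $s>n/2$, the stated bound is trivial.

(b) Let the observations have errors at most $\eta/4$. Restrict thresholds to a finite grid of spacing $\eta/4$ covering $[-2\eta,1+2\eta]$. An $\eta$-correct tree, moved to this grid, remains $\eta/2$-correct relative to the observed values.

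Run the same boosting procedure, counting a tree as correct only in this last sense. At every training point, a strict majority of the selected trees is then $\eta/4$-correct relative to the true values. The set of all points with this property is determined by $O(\log n)$ examples and bits. The compression bound shows that its expected mass tends to 1, uniformly over the family. On this set, no permitted perturbation causes an error. □

With $k=3$ and small enough $\gamma$, the algorithm thus learns every learnable bounded pseudo-Euclidean family.

Theorem 6 gives a quantitative version. Suppose $R=1$ and some algorithm learns the family from $m$ examples at a fixed precision $\eta\le1$. Then boosting trees with $\lfloor\eta^{-2}\rfloor$ splits reaches error $\varepsilon$ from $\tilde O\big((16m)^{2/\eta^2}/\varepsilon\big)$ examples, in polynomial time, using comparisons alone.

## 4. Conclusion and Discussion

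We have determined when a margin condition on few prototypes is necessary for distribution-free learning, for three classes of symmetric dissimilarities observed to finite precision with noise-free labels. One prototype per base classifier suffices for bounded squared Euclidean distances. Exactly three are needed for bounded pseudo-Euclidean dissimilarities, and no fixed number suffices for general metrics. This confirms the expectation of Wang et al. (2007) that trees can gain over pair stumps. In the pseudo-Euclidean case it also shows that trees with more than three splits cannot make further families learnable in this sense.

Two limitations remain. Theorem 4 gives no explicit margin, and we do not know whether three splits can achieve a polynomial bound like that of Theorem 6. The counterexamples have very large constants, so they do not indicate how often small trees fail on real data.
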